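# Dysonian dynamics of complex matrices does not close for non-Gaussian polynomial potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda, Grela, Nowak, Tarnowski and Warchoł found that Brownian motion of a complex matrix obeys a closed equation once the characteristic polynomial is given one extra complex variable. They conjectured that this hidden dynamics is general. We test the conjecture for Langevin dynamics in a single-trace polynomial potential bounded below, allowing the extra variable to be replaced by matrices of any fixed size. At large $N$, a closed description valid for all initial conditions exists if and only if the potential is at most quadratic. For every other potential and every size, we construct two initial conditions whose generalized characteristic polynomials coincide, but whose electrostatic potentials differ at all small positive times. If the leading part of the potential does not vanish on scalars, the eigenvalue densities differ too. The construction also limits the Gaussian case. For every $k$, two initial matrices can share all eigenvalue correlations up to order $k$ at all times, while at a prescribed time the laws of their spectra are almost mutually singular.

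---

The eigenvalues of a Hermitian matrix diffusing in an invariant potential evolve on their own [1]. For large matrices this gives a closed equation for the spectral density, whether or not the potential is Gaussian [2]. Complex matrices lack this property even in the absence of a potential, because the motion of their eigenvalues depends on overlaps of eigenvectors [3,4].

Burda et al. [5,6] restored closure for free diffusion by keeping the regulator $w$ finite in

$$
D(z,w)=\det\big(|z-X|^2+|w|^2\big),\qquad U(z,w)=\frac1N\ln D(z,w). \tag{1}
$$

Here $|z-X|^2=(z-X)(z-X)^\dagger$. The average of $D$ solves a heat equation in $w$, and at large $N$ the $w$-gradient of the electrostatic potential $U$ solves a Burgers equation. Both hold for arbitrary initial conditions, and the authors expected the method to extend to non-Gaussian ensembles. Related closed descriptions exist for free addition [7] and for multiplicative Brownian motion [8]. Products of characteristic polynomials are reached by making $w$ a matrix [9,10], and polynomials in free variables by using larger block matrices [11]. It is also known that $D$ does not determine $X$ up to unitary equivalence [12], whereas block determinants of all sizes together do (see [13]). To our knowledge, it has remained open whether some finite block size suffices for non-Gaussian dynamics.

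This letter shows that no finite size suffices for any non-quadratic polynomial potential that is bounded below. The conjecture of [5] is informal, and what we disprove is its reading as a closed evolution for arbitrary initial conditions. We construct pairs of matrices that no block determinant of a given size can distinguish. These pairs show that closure would force a certain second-order eigenvalue shift to be a rational function, which we then rule out.

Write $X=H+\mathrm iK$ with $H,K$ Hermitian, and let $\operatorname{tr}=N^{-1}\operatorname{Tr}$. A *potential* is a function $V=\operatorname{Tr}v(H,K)$, bounded below on matrices of each size, where $v$ is a fixed self-adjoint noncommutative polynomial. We cancel cyclically equivalent words and denote the homogeneous part of highest degree by $V_*$. The dynamics is

$$
dX=dG-\nabla V\,d\tau,\qquad \nabla V=\partial_Hv+\mathrm i\,\partial_Kv . \tag{2}
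$$

The derivatives are cyclic, and the entries of $G$ are independent complex Brownian motions with $\langle|dG_{ab}|^2\rangle=d\tau/N$. The weight $e^{-4NV}$ is stationary, and $V=0$ is the case of [5].

We allow as hidden variables all coefficients of a linear pencil of size $m$:

$$
\mathcal D_m(X;q,a,b)=\det(q\otimes1-a\otimes H-b\otimes K),\qquad q,a,b\in M_m(\mathbb C). \tag{3}
$$

The quaternionic determinant (1) is a special case with $m=2$. Call two matrices of the same size *$m$-twins* if their polynomials (3) coincide. This relation implies the same relation for smaller $m$. It is preserved by direct sums, adjoints and common maps $X\mapsto\alpha X+\beta$.

Given twins $A,B$, start (2) from $A\otimes1_M$ and from $B\otimes 1_M$, and let $M\to\infty$. We say that $V$ has a *hidden dynamics of size $m$* if, for every pair of $m$-twins and all sufficiently small $\tau>0$,

$$
U^A(z,w,\tau)-U^B(z,w,\tau)\to0\quad\text{in probability, for all }z\text{ and all }w\ne0 .
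$$

Any closed large-$N$ system that predicts $U$ from the initial value of (3) implies this property, however nonlinear or nonlocal the system is.

**Theorem 1.** *Let $V$ be a potential.*

*(a) If $\deg V\le2$, then $V$ has a hidden dynamics of size $2$.*

*(b) If $\deg V>2$, then $V$ has no hidden dynamics of any finite size.*

*(c) Suppose that $\deg V>2$ and that $V_*$ is not identically zero on $1\times1$ matrices. For every $m$ there are $m$-twins $A,B$, integers $j,l$ and constants $c,\tau_0>0$ with the following property. For each $0<\tau<\tau_0$, the empirical eigenvalue distributions satisfy*

$$
\Big|\int z^l\,d\rho^A_\tau-\int z^l\,d\rho^B_\tau\Big|\ge c\,\tau^j
$$

*with probability tending to one as $M\to\infty$.*

Part (c) covers every potential with leading term $\operatorname{Tr}(X^\dagger X)^d$, $d\ge2$, and hence the polynomial ensembles of Feinberg and Zee [14].

Part (a) is standard. The drift is affine, so the Hermitization of $z-X_\tau$ has the form $\mathcal H_0+a_1\otimes G_1+a_2\otimes G_2$. Here $\mathcal H_0$ is a pencil of size $2$ in the initial matrix, and $G_1,G_2$ are independent GUE matrices. The limiting block Green's function at $\operatorname{Im}\zeta>0$ is the unique solution with negative imaginary part of

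$$
g=g_0(\zeta-a_1ga_1-a_2ga_2),\qquad g_0(q)=(\mathrm{id}\otimes\operatorname{tr})(q-\mathcal H_0)^{-1}
$$

(see [15]). Since $g_0$ is a $q$-gradient of $N^{-1}\ln\mathcal D_2$, twins give the same limiting singular values and the same $U$.

From now on $\deg V=n+2>2$. Boundedness from below gives $V_*\ge0$, so $n$ is even. Our first step removes the noise and the lower-order terms.

Let $\Phi_t$ be the flow of $-\nabla V_*$ on pairs $Y=(H,K)$, and let $\delta$ be differentiation along it. For small $t$, $\Phi_t$ is a convergent noncommutative power series. It therefore acts on non-Hermitian pairs too, and respects direct sums and similarities. Put $\ell_s(Y)=H+sK$, so that $\ell_{\mathrm i}(Y)=X$. Call $s\in\mathbb C$ *$m$-closed* if every polynomial $\delta^j\operatorname{Tr}\ell_s^l$ takes equal values on $m$-twins.

**Lemma 1.** *If $s$ is not $m$-closed, the conclusion of Theorem 1(c) holds for this $m$, with $\operatorname{tr}\ell_s^l$ in place of $\int z^ld\rho$. Moreover, $V$ has no hidden dynamics of size $m$.*

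*Proof.* On polynomials in normalized traces, Itô's formula gives the generator of (2) as $\mathcal G+N^{-2}\mathcal G'$, with $\mathcal G,\mathcal G'$ independent of $N$. The operator $\delta$ raises the degree by $n$, and $\mathcal G-\delta$ raises it by less. Thus for $f=\operatorname{tr}\ell_s^l$,

$$
\mathcal G^jf=\delta^jf+\text{terms of lower degree}.
$$

Take twins on which some $\delta^jf$ differs, and multiply both by a large real constant. We obtain twins $A,B$ on which some $\mathcal G^jf$ differs. Let $j$ be the least such index.

With probability tending to one, $\sup_{\tau\le\tau_0}\|G_\tau\|\le3\sqrt{\tau_0}$. For small $\tau_0$, independent of $N$, the solution of (2) then exists on $[0,\tau_0]$ and obeys $\|X_\tau\|\le\|X_0\|+1$. While this bound holds, the martingale part of any fixed trace polynomial has quadratic variation $O(N^{-2})$. Applying Itô's formula to $f,\mathcal Gf,\dots,\mathcal G^jf$ gives

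$$
f(X_\tau)=\sum_{i=0}^{j}\frac{\tau^i}{i!}\,\mathcal G^if(X_0)+O(\tau^{j+1})+o(1).
$$

The constant in $O$ is deterministic and independent of $N$, and the last term tends to zero in probability. Normalized traces do not change under $A\mapsto A\otimes1_M$. Subtracting the two expansions and decreasing $\tau_0$ proves the first claim.

Suppose that $U^A-U^B\to0$ at such a time $\tau$. The functions $\ln(x+|w|^2)$ and the constants span a dense subspace of the continuous functions on any interval $[0,R]$. Hence the differences of $\operatorname{tr}(|z-X|^2-|z|^2)^l$ tend to zero for every $z$. This is a polynomial in $\operatorname{Re}z,\operatorname{Im}z$ with leading part $(-2)^l\operatorname{tr}(H\operatorname{Re}z+K\operatorname{Im}z)^l$. By interpolation, the differences of $\operatorname{tr}\ell_s^l$ tend to zero for all complex $s$, a contradiction. ∎

We now construct the twins. Fix a Hermitian pair $Y_*=(H_*,K_*)$ of size $\nu$, a pair $e$ of row vectors and a pair $e'$ of column vectors in $\mathbb C^\nu$. Let $Y_\circ=(1,0)$ be a scalar pair.

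Choose an odd $L>m\nu$. On $\mathbb S=\mathbb C^{2^{(L-1)/2}}$ take anticommuting Hermitian involutions $\gamma_1,\dots,\gamma_L$, whose product is a nonzero scalar. Put $\Pi_i^\pm=(1\pm\gamma_i)/2$, and let $\iota_i$ be the inclusion of the range of $\Pi_i^\pm$ into $\mathbb S$. Finally, choose real numbers $r_1,\dots,r_L$ and $r_1',\dots,r_L'$.

Arrange $L$ groups of three blocks around a ring. In group $j$ the blocks are:

| Block | Space | Pair acting on it |
|---|---|---|
| 1 | $\mathbb S$ | $Y_\circ\otimes1$ |
| 2 | $\bigoplus_i\mathbb C^\nu\otimes\operatorname{ran}\Pi_i^\pm$ | $\bigoplus_i r_iY_*\otimes1$ |
| 3 | $\mathbb C^\nu\otimes\mathbb S$ | $r_j'Y_*\otimes1$ |

They form a block-diagonal pair $Y_{\rm d}$. Define a pair $C$ of forward links as follows. Its entry from block 1 to summand $i$ of block 2 is $e\otimes\iota_i$. Its entry from that summand to block 3 is $Y_*\otimes\iota_i^\dagger$. Its entry from block 3 to block 1 of the next group is $e'\otimes1$. For each sign, set

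$$
Y^\pm=Y_{\rm d}+\varepsilon C+\bar\varepsilon C^\dagger . \tag{4}
$$

**Lemma 2.** *The matrices $\ell_{\mathrm i}(Y^+)$ and $\ell_{\mathrm i}(Y^-)$ are $m$-twins.*

*Proof.* As (3) is a polynomial, it suffices to take generic Hermitian $q,a,b$. Put

$$
\Theta=a\otimes H_*+b\otimes K_*,\qquad R_i=(q\otimes1-r_i\Theta)^{-1}.
$$

Eliminate block 2 of every group. The determinant of the eliminated part does not depend on the sign, because $\Pi_i^+$ and $\Pi_i^-$ have equal rank. The Schur complement is

$$
M_0\otimes1-\sum_i\Gamma(R_i)\otimes\Pi_i^\pm ,
$$

where the matrix $M_0$ and the linear map $\Gamma$ depend neither on $i$ nor on the sign.

By the Cayley–Hamilton theorem applied to $(q\otimes1)^{-1}\Theta$, the $R_i$ span a space of dimension at most $m\nu<L$. They are Hermitian, so $\sum_iu_iR_i=0$ for a real unit vector $u$. The involution $\gamma=\sum_iu_i\gamma_i$ satisfies $\gamma\gamma_i\gamma=2u_i\gamma-\gamma_i$. Conjugation by $1\otimes\gamma$ therefore reverses the sign of $\sum_i\Gamma(R_i)\otimes\gamma_i$, and exchanges the two Schur complements. ∎

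To see what the flow detects, consider the expansion

$$
\ell_s\Phi_t\begin{pmatrix}Y_\circ&\varepsilon e\\ \varepsilon e'&rY_*\end{pmatrix}
=\begin{pmatrix}\lambda+\varepsilon^2\alpha&\varepsilon\beta\\ \varepsilon\beta'&\Lambda+O(\varepsilon^2)\end{pmatrix}+O(\varepsilon^3).
$$

For small $t$ and $r$, the number $\lambda=\ell_s\Phi_t(Y_\circ)$ is near $1$, and the matrix $\Lambda=\ell_s\Phi_t(rY_*)$ is near $0$. The second-order shift of the eigenvalue $\lambda$ is

$$
T(r)=\alpha+\beta(\lambda-\Lambda)^{-1}\beta' . \tag{5}
$$

**Lemma 3.** *If $s$ is $m$-closed, then $T$ is a quotient of polynomials in $r$ with coefficients analytic in $t$. If every $s$ is $m$-closed, then for fixed small $t$ the function $T$ is rational in $(r,s)$.*

*Proof.* By Lemma 2, the two matrices $\ell_s\Phi_t(Y^\pm)$ have the same characteristic polynomial. Each Taylor coefficient of this identity in $t$ is polynomial in $\varepsilon,\bar\varepsilon$. We may therefore treat these as independent and set $\bar\varepsilon=0$.

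The coefficient of $\varepsilon^{3L}$ in $-\ln\det(\zeta-\ell_s\Phi_t(Y^\pm))$ now comes from paths that go once around the ring. It equals

$$
\sum_{i_1,\dots,i_L}\operatorname{Tr}(\Pi^\pm_{i_1}\cdots\Pi^\pm_{i_L})\,F_\zeta(i_1,\dots,i_L).
$$

Here $F_\zeta$ is the same coefficient for the ring without $\mathbb S$, whose group $j$ has blocks $Y_\circ,\ r_{i_j}Y_*,\ r_j'Y_*$ and links $e,\ Y_*,\ e'$.

A product of an odd number, at most $L$, of the $\gamma_i$ is traceless unless it contains each of them once. The difference of the two projector traces is thus a fixed nonzero multiple of the Levi-Civita symbol. Consequently

$$
\sum_{\sigma\in S_L}\operatorname{sgn}\sigma\;F_\zeta(\sigma_1,\dots,\sigma_L)=0. \tag{6}
$$

Expand the logarithm about its value at $\varepsilon=0$. This writes $F_\zeta$ as a sum over nonempty sets of blocks at which the path stops. Each stop contributes the resolvent of that block, and each jump contributes an entry of $\ell_s\Phi_t$. So $F_\zeta$ is rational in $\zeta$, and its pole at $\zeta=\lambda$ has order at most $L$.

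Order $L$ requires a stop at every copy of $Y_\circ$, so the coefficient of $(\zeta-\lambda)^{-L}$ factorizes over the groups. Summing over the remaining stops within a group gives (5) for the middle pair $J\otimes Y_*$, with couplings $(e,0)$ and $(0,e')^{\mathsf T}$, where

$$
J=\begin{pmatrix}r&1\\0&r'\end{pmatrix},\qquad r=r_{i_j},\quad r'=r_j' .
$$

Expression (5) is bilinear in the couplings, additive over direct sums of middle pairs, and invariant under a change of basis in the middle space. Diagonalizing $J$ shows that the factor is $(T(r)-T(r'))/(r-r')$. Hence (6) gives

$$
\det\left[\frac{T(r_i)-T(r_j')}{r_i-r_j'}\right]_{i,j=1}^L=0
$$

for all small $r_i,r_j'$.

Take a largest minor that does not vanish identically, and fix its arguments generically. Border it by one more fixed column and one row with variable $r$. Expanding along that row gives

$$
T(r)\sum_j\frac{c_j}{r-r_j'}=\sum_j\frac{c_j\,T(r_j')}{r-r_j'} .
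$$

The $c_j$ are not all identically zero, and they are polynomials in values of $T$ at fixed points. Those values are analytic in $t$ and, by (5), rational in $s$. Both assertions follow. ∎

We can now prove part (c). By Lemma 1 it is enough to show that $s=\mathrm i$ is not $m$-closed. Suppose that it is.

Rotate $X$ so that the scalar function $V_*(e^{\mathrm i\theta})$ is maximal at $\theta=0$, and rescale $t$ so that the maximum is $1/(n+2)$. The term $\operatorname{Tr}H^{n+1}K$ is then absent. For $H=\operatorname{diag}(h_a)$,

$$
V_*=\frac{\operatorname{Tr}H^{n+2}}{n+2}+\frac12\sum_{a,b}\kappa(h_a,h_b)|K_{ab}|^2+O(K^3),
$$

where $\kappa$ is a real symmetric homogeneous polynomial of degree $n$.

The trigonometric polynomial $V_*(e^{\mathrm i\theta})$ has degree at most $n+2$ and takes values in $[0,1/(n+2)]$. Its second derivative at $0$ is $\kappa(1,1)-1$. By Bernstein's inequality, this derivative is at most $(n+2)/2$ in modulus. Together with maximality, this gives

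$$
-n/2\le\kappa(1,1)\le1. \tag{7}
$$

Apply Lemma 3 with $Y_*=(1,0)$ and $e=e'=(0,1)$, for real $r$ and $t$. Along the flow, the diagonal entries of $H$ at order $\varepsilon^0$ are

$$
x=(1+nt)^{-1/n},\qquad y=r\,(1+ntr^n)^{-1/n}.
$$

There is no term of order $\varepsilon$ in $H$. Write $K_{12}=\varepsilon k+\dots$ and $H_{11}=x+\varepsilon^2\eta+\dots$. Then

$$
\dot k=-\kappa(x,y)\,k,\qquad \dot\eta=-(n+1)x^n\eta-k^2\,\partial_x\kappa(x,y),\qquad k(0)=1.
$$

The real entry $K_{11}$ contributes only to $\operatorname{Im}T$, so $\operatorname{Re}T=\eta-k^2/(x-y)$. Differentiating, with $\dot x=-x^{n+1}$ and $\dot y=-y^{n+1}$, we find

$$
I:=\big(\partial_t+(n+1)x^n\big)\operatorname{Re}T=\frac{k^2P(x,y)}{x-y}, \tag{8}
$$

$$
P=2\kappa-(x-y)\,\partial_x\kappa-\frac{x^{n+1}-y^{n+1}}{x-y}-(n+1)x^n .
$$

Abbreviate $\kappa(\xi)=\kappa(\xi,1)=\sum_j\kappa_j\xi^j$, and likewise for $P$. Symmetry gives $\kappa_j=\kappa_{n-j}$ and $\kappa'(1)=n\kappa(1)/2$. Therefore

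$$
\begin{aligned}
P_0&=2\kappa_0+\kappa_1-1, & P(1)&=2\big(\kappa(1)-n-1\big),\\
P_1&=\kappa_1+2\kappa_2-1, & P'(1)&=\tfrac n2\big(\kappa(1)-3n-3\big).
\end{aligned} \tag{9}
$$

In particular, $P(1)\ne0$ by (7).

By Lemma 3, both $I$ and $\partial_t\ln I$ are rational in $r$ for generic small $t$. By (8), $\partial_t\ln I=E(x,y)$, where $E$ is rational and homogeneous of degree $n$, with

$$
E(\xi,1)=-2\kappa(\xi)-(n-1)+(1-\xi^n)\left(\frac{\xi P'(\xi)}{P(\xi)}+\frac{\xi}{1-\xi}\right).
$$

Continuing $r$ around a zero of $1+ntr^n$ multiplies $y$ by a primitive $n$th root of unity, and leaves a rational function of $r$ unchanged. Hence $E(\xi,1)$ is a function of $\xi^n$. Its Taylor coefficients of orders $1,\dots,n-1$ vanish, which means

$$
2\kappa_j=1-\pi_j\quad(1\le j<n),\qquad \pi_j=\sum_g g^{-j}. \tag{10}
$$

The sum runs over the nonzero roots of $P$, with multiplicity.

Suppose that a nonzero root $g$ has $g^n\ne1$. It is a pole of $E(\xi,1)$, so all $n$ of its rotations are poles too, and $P$ is a multiple of $\xi^n-g^n$. Then $P_1=0\ne P_0$, and every $\pi_j$ in (10) vanishes. But (9) gives $P_1=1/2$ if $n\ge4$, and $P_1=P_0$ if $n=2$. Thus all nonzero roots are $n$th roots of unity different from $1$. Let $\mu$ be their number.

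Each of these roots contributes $1/2$ to the real part of $P'(1)/P(1)$. Equations (7) and (9) give $P'(1)/P(1)>n/2$, so $P$ must also vanish at $0$. By (9) and (10), this says $2\kappa_0=(1+\pi_1)/2$. Since $\sum_{j=1}^{n-1}\pi_j=-\mu$ and $|\pi_1|\le\mu$, we obtain

$$
\kappa(1)=2\kappa_0+\sum_{j=1}^{n-1}\kappa_j=\frac n2+\frac{\mu+\pi_1}{2}\ge\frac n2 .
$$

For $n\ge4$ this contradicts (7).

For $n=2$ we have $P_1=P_0=0$, so $P=-4x^2$ and $\kappa=(x+y)^2/4$. Then $E=(y^2-3x^2)/2$, and integration gives

$$
\frac{I(t)}{I(0)}=(1+2t)^{-3/4}\,(1+2tr^2)^{1/4}.
$$

This is not rational in $r$. Part (c) is proved, and so is part (b) for these potentials.

It remains to prove (b) when $V_*$ vanishes on scalars. Suppose that every $s$ is $m$-closed, and fix a small $t>0$. Scalars are now stationary under $\Phi_t$, so $\lambda=1$.

In (5), the quantities $\alpha,\beta,\beta'$ are affine in $s$. Write $\beta=\beta_H+s\beta_K$. The map $e\mapsto(\beta_H,\beta_K)$ is a linearized flow, so it is invertible and independent of $s$. The same holds for $e'$. As $e,e'$ run through bases, the finite poles in $s$ of the functions $T$ are therefore exactly those of $(1-\Lambda)^{-1}$. These are the zeros of

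$$
\chi(r,s)=\det\big(1-\ell_s\Phi_t(rY_*)\big).
$$

Let $\chi_0(r,s)$ be the monic polynomial in $s$ that has these zeros as simple roots. By Lemma 3, its coefficients agree with rational functions of $r$ for all but finitely many small $r$. We choose $Y_*$ to contradict this.

If $n\ge4$, take a size at which $V_*\not\equiv0$, and let $Y_*$ maximize $V_*$ on the unit sphere of Hermitian pairs. Then $\nabla V_*(Y_*)=cY_*$ with $c>0$, and

$$
\Phi_t(rY_*)=yY_*,\qquad y=r\,(1+nctr^n)^{-1/n}.
$$

Continuation in $r$ shows that, for generic $y$, the zeros in $s$ of $\det(1-y(H_*+sK_*))$ are unchanged by $y\mapsto\omega y$, where $\omega=e^{2\pi\mathrm i/n}$. We have $K_*\ne0$, because $V_*$ vanishes on commuting Hermitian pairs. For every small $y>0$ there is thus a real $s$ for which $1/y$ is an eigenvalue of $H_*+sK_*$. For generic $y$, this Hermitian matrix would also have the non-real eigenvalue $1/(\omega y)$, which is impossible.

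If $n=2$, the only cyclic quartic that vanishes on scalars is a multiple of $\operatorname{Tr}(H^2K^2-HKHK)$. On pairs $(x\sigma_1,y\sigma_2)$ of Pauli matrices, its flow is $\dot x=-xy^2$, $\dot y=-x^2y$ after rescaling $t$. Take $Y_*=(\sqrt2\,\sigma_1,\sigma_2)$. Then $x^2-y^2=r^2$ and $y^{-2}=(2e^{2r^2t}-1)/r^2$. Since $\chi=1-x^2-s^2y^2$, we get

$$
\chi_0=s^2+1-\frac{(1-r^2)(2e^{2r^2t}-1)}{r^2},
$$

which is not rational in $r$. This completes the proof of Theorem 1. ∎

We finally return to $V=0$ and to the multi-point functions mentioned at the end of [5]. Each of them is determined by a finite pencil, but no fixed size determines them all.

**Theorem 2.** *Let $V=0$ and $k\ge1$. Initial matrices of size $N>k$ that are $8k^3$-twins have the same eigenvalue correlation functions up to order $k$ at every $\tau>0$. Given $\tau_1>0$ and $\epsilon>0$, there are such twins, of some size, whose eigenvalue laws at time $\tau_1$ have total variation distance at least $1-\epsilon$.*

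*Proof.* By scaling we may take $X=A+G$, where $G$ has standard complex Gaussian entries. Put $Z=\operatorname{diag}(z_1,\dots,z_k)$. We use two known formulas. The duality of [9,10] reads

$$
\mathcal F(A):=\Big\langle\prod_{i=1}^k|\det(z_i-A-G)|^2\Big\rangle=\langle\det\mathcal M_A\rangle_W,\qquad
\mathcal M_A=\begin{pmatrix}Z-A&-W^\dagger\\W&\bar Z-A^\dagger\end{pmatrix}.
$$

Here $W$ is a standard complex Gaussian $k\times k$ matrix, and tensor factors are suppressed. The partial Schur decomposition [16] gives the $k$-point function as

$$
c_{N,k}\prod_{i<j}|z_i-z_j|^2\int dS\int_{Q^\dagger Q=1}dQ\;e^{-\|AQ-Q(Z+S)\|_{\rm HS}^2}\,\mathcal F(A_Q).
$$

The matrix $S$ is strictly upper triangular, $Q$ is $N\times k$, and $A_Q$ is the compression of $A$ to the orthogonal complement of the range of $Q$. For almost every $W$, Jacobi's identity gives

$$
\det\mathcal M_{A_Q}=\det\mathcal M_A\,\det\big((1_{2k}\otimes Q)^\dagger\mathcal M_A^{-1}(1_{2k}\otimes Q)\big)=:\Psi(Q).
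$$

Fix $S,W$ and a positive definite $k\times k$ matrix $\Omega$, and consider the unconstrained integral

$$
\int_{\mathbb C^{N\times k}}e^{-\|AQ-Q(Z+S)\|_{\rm HS}^2-\operatorname{Tr}\Omega Q^\dagger Q}\,\Psi(Q)\,dQ. \tag{11}
$$

Its quadratic form is a Schur complement of a pencil of size $2k$, namely

$$
\mathcal N=\begin{pmatrix}\Omega^{\mathsf T}&-\mathcal C^\dagger\\ \mathcal C&1\end{pmatrix},\qquad \mathcal C=1\otimes A-(Z+S)^{\mathsf T}\otimes1 .
$$

By Wick's theorem, (11) equals $\det\mathcal M_A/\det\mathcal N$ times a fixed polynomial in traces. Each trace is of a product of at most $4k^2$ blocks, of size $N\times N$, of $\mathcal M_A^{-1}$ and $\mathcal N^{-1}$.

To recover a trace with $j$ factors, put the $j$ pencils on a block diagonal and link them cyclically by $\varepsilon$ times suitable matrix units. Up to sign, the trace is the coefficient of $\varepsilon^j$ in the logarithm of the resulting determinant. This pencil has size $2kj\le8k^3$, so (11) agrees on $8k^3$-twins.

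As a function of $\Omega$, (11) is the Laplace transform of a continuous density in the variable $Q^\dagger Q>0$. The value of that density at $Q^\dagger Q=1$ is a constant times the constrained integral. The $k$-point functions therefore agree, and the lower ones follow by integration.

For the second assertion, take $8k^3$-twins $A,B$ that differ on the trace of some word in $X,X^\dagger$. The proof of Theorem 1(c) supplies them. Use the duality with an arbitrary number of real points $z_i$. The determinant $\det\mathcal M_A$ is multiplicative over direct sums, and $\det\mathcal M_{A^\dagger}$ is its complex conjugate. Hence

$$
\mathcal F(A\oplus A^\dagger)+\mathcal F(B\oplus B^\dagger)-\mathcal F(A\oplus B^\dagger)-\mathcal F(B\oplus A^\dagger)
=\big\langle|\det\mathcal M_A-\det\mathcal M_B|^2\big\rangle_W .
$$

If the right side always vanished, the two determinants would agree as polynomials in $W,W^\dagger$. Expanding their logarithms would show that all traces

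$$
\operatorname{Tr}\prod_j(z_{2j-1}-X^\dagger)^{-1}(z_{2j}-X)^{-1}
$$

agree at $X=A$ and $X=B$. Expansion at $z_i=\infty$ would then equate the traces of all words, contrary to our choice. So two of these four mutual twins, say $A'$ and $B'$, give different eigenvalue laws.

Now take $\bigoplus_{j=1}^h(A'+jR)$ and $\bigoplus_{j=1}^h(B'+jR)$, which are again twins. As $R\to\infty$, the Schur complement formula shows that the recentred eigenvalues near $jR$ converge to those of the $j$th diagonal block. The $h$ clusters thus become independent copies of the two different laws. The total variation distance between these product laws tends to $1$ as $h\to\infty$, and total variation is lower semicontinuous under weak limits. Choose $h$ large and then $R$ large, and multiply both matrices by $\sqrt{\tau_1/N}$, where $N$ is their size. ∎

Lemma 3 also explains the contrast with Dyson's original setting. For a single Hermitian matrix the flow acts on each eigenvalue separately. The shift (5) is then $\Phi_t'(1)/(1-r)$, which is rational in $r$ whatever the potential. With two noncommuting components, $T$ inherits the non-rational dependence of the flow on its initial data.

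Theorem 1 concerns short times and descriptions required to hold for every initial condition. It leaves room for closed equations at equilibrium, for initial conditions with extra symmetry, and for other kinds of noise such as those of [7,8]. The twins used in part (c) have size $O(m^22^{m/2})$. We do not know whether much smaller ones exist.

## Acknowledgments

The use of alternating sums that vanish on small matrices comes from the theory of Capelli identities [17]. The criterion for rationality in terms of divided differences goes back to Kronecker and Löwner [18].

---

[1] F. J. Dyson, *J. Math. Phys.* **3**, 1191 (1962).

[2] P. Biane, R. Speicher, *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 581 (2001).

[3] P. Bourgade, G. Dubach, *Probab. Theory Relat. Fields* **177**, 397 (2020).

[4] J. Grela, P. Warchoł, *J. Phys. A* **51**, 425203 (2018).

[5] Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, P. Warchoł, *Phys. Rev. Lett.* **113**, 104102 (2014), arXiv:1403.7738.

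[6] Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, P. Warchoł, *Nucl. Phys. B* **897**, 421 (2015), arXiv:1503.06846.

[7] A. Jarosz, M. A. Nowak, *J. Phys. A* **39**, 10107 (2006).

[8] B. K. Driver, B. C. Hall, T. Kemp, *Probab. Theory Relat. Fields* **184**, 209 (2022).

[9] J. Grela, *J. Phys. A* **49**, 015201 (2016).

[10] D.-Z. Liu, L. Zhang, arXiv:2204.13171, Corollary 2.5.

[11] S. T. Belinschi, P. Śniady, R. Speicher, *Linear Algebra Appl.* **537**, 48 (2018).

[12] M. Fortier Bourque, T. Ransford, *J. London Math. Soc.* **79**, 511 (2009).

[13] I. Klep, J. Volčič, *Comment. Math. Helv.* **92**, 105 (2017).

[14] J. Feinberg, A. Zee, *Nucl. Phys. B* **501**, 643 (1997).

[15] J. W. Helton, R. Rashidi Far, R. Speicher, *Int. Math. Res. Not.* **2007**, rnm086; S. T. Belinschi, T. Mai, R. Speicher, *J. Reine Angew. Math.* **732**, 21 (2017).

[16] A. Maltsev, M. Osman, arXiv:2310.11429, Corollary 4.2.

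[17] L. H. Rowen, *Polynomial Identities in Ring Theory* (Academic Press, New York, 1980).

[18] K. Löwner, *Math. Z.* **38**, 177 (1934).
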